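\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\URBI}{\mathrm{URBI}}
\newcommand{\SAFE}{\mathrm{SAFE}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Local Sufficiency for Partial Strategyproofness at Every Radius:
Exact Utility Domains and Minimal Neighborhoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{MS20} proved that an assignment mechanism that is $r$-partially
strategyproof against swaps of adjacent objects is $r^2$-partially
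strategyproof against all misreports. We strengthen this theorem and extend it
to every radius. For strict preferences over $m$ objects, any $r\in(0,1)$, and
any $k\geq1$, we determine exactly the utility functions for which truthtelling
is guaranteed to be dominant once misreports within $k$ swaps are ruled out.
The resulting global bound exceeds $r^{1+1/k}$, this exponent is optimal if
$m\geq k+3$, and at most $k(m-1)$ misreports per preference order have to be
checked. Among all neighborhood systems that contain the swaps, we also
identify the unique smallest one that entails no loss in $r$. For fixed $r$,
its neighborhoods grow linearly in $m$ if $r>(\sqrt5-1)/2$ and quadratically
otherwise.
\end{abstract}

\noindent\textbf{Keywords:} Random Assignment, Partial Strategyproofness, Local
Sufficiency, Maximal Domain, Kendall Distance

\medskip
\noindent\textbf{JEL:} C78, D47, D82

\section{Introduction}

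An ordinal \emph{assignment mechanism} collects rankings of indivisible objects
and gives each agent a lottery over these objects. It is \emph{$r$-partially
strategyproof} \citep{MS21} if truthtelling is dominant for every agent whose
normalized value for each object is at most $r$ times its value for the next
better object. The parameter $r$ interpolates between strategyproofness in the
sense of stochastic dominance ($r=1$) and in the sense of lexicographic
dominance ($r\searrow0$).

With $m$ objects, an agent has $m!-1$ misreports. A designer who wants to
verify incentives, or to impose them in an optimization problem, would like to
inspect only a few of them. For the two limit concepts, it is enough to inspect
the swaps of adjacent objects \citep{Carroll12,Cho16}, a property known as
\emph{local sufficiency}. \citet{KRSYZ21} studied this property for arbitrary
notions of neighborhood in voting models. The work closest to ours is that of
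\citet{MS20}, who showed that the swap constraints for the bound $r$ imply all
constraints for the bound $r^2$, and that the exponent $2$ cannot be lowered.
This leaves two questions: Exactly which agents do local constraints keep
truthful? And which further misreports must be inspected to reduce the loss, or
to remove it?

We answer both questions for strict preferences and every $r\in(0,1)$. First,
for every radius $k$, we describe by explicit linear inequalities the set of
all utility functions for which the constraints within $k$ swaps guarantee
truthtelling (Theorems~\ref{thm:main} and~\ref{thm:tight}). For $k=1$, this
strengthens the conclusion of \citet{MS20} under their hypothesis. For general
$k$, it replaces the exponent $2$ by $1+1/k$, which is optimal if $m\geq k+3$.
Second, among all neighborhood systems that contain the swaps, we characterize
those under which nothing is lost (Theorem~\ref{thm:lossless}). Third, among
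those systems that also treat the objects symmetrically, we show that
neighborhoods of size $\Theta(m\cdot\min\{m,1/\varepsilon\})$ are necessary and
sufficient for the exponent $1+\varepsilon$, where $0<\varepsilon\leq1$
(Theorem~\ref{thm:size}).

\section{Formal Model}

We work in the model of \citet{MS20}. A \emph{setting} $(N,M,q)$ specifies a
set $N$ of $n$ agents, a set $M$ of $m\geq2$ objects, and positive integer
capacities $(q_a)_{a\in M}$ with $\sum_a q_a\geq n$. The set of all strict
\emph{preference orders} on $M$ is $\cP$. A \emph{utility function} is an
injective map $u:M\to\mathbb{R}_{\geq0}$. It is \emph{consistent} with the
order $P:o_1\succ\dots\succ o_m$ for which $u(o_1)>\dots>u(o_m)$, and its
\emph{normalized values} are
\[
 \bar u_s=u(o_s)-u(o_m),\qquad s=1,\dots,m.
\]

An \emph{assignment} is a nonnegative matrix $(x_{i,a})_{i\in N,a\in M}$ in
which every row sums to $1$ and column $a$ sums to at most $q_a$. A
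\emph{mechanism} $\varphi$ maps each profile in $\cP^N$ to an assignment. We
write $\varphi_i(P,P_{-i})$ for the row of agent $i$ if it reports $P$ and the
others report $P_{-i}$. Its expected utility is then the inner product
$u\cdot\varphi_i(P,P_{-i})$.

\section{Notions of Strategyproofness}

Let $u$ be consistent with $P$. We call $\varphi$ \emph{truthful for $u$} if
\begin{equation}\label{eq:ic}
 u\cdot\varphi_i(P,P_{-i})\ \geq\ u\cdot\varphi_i(P',P_{-i})
 \qquad\text{for all $i\in N$ and all $P_{-i}$}
\end{equation}
holds for every $P'\in\cP$.

\begin{definition}[Partial Strategyproofness; \citealp{MS21}]
$\URBI(r)$ is the set of utility functions with $\bar u_{s+1}\leq r\bar u_s$
for all $s<m$. A mechanism is \emph{$r$-partially strategyproof} if it is
truthful for all $u\in\URBI(r)$.
\end{definition}

Next, we formalize what it means to inspect only some misreports. A
\emph{swap} of $P$ is an order obtained by exchanging two adjacent objects.

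\begin{definition}[Neighborhood System]
A \emph{neighborhood system} $\cN$ specifies, for each $P\in\cP$, a set
$\cN_P\subseteq\cP\setminus\{P\}$ that contains all swaps of $P$. It is
\emph{neutral} if $\cN_{\sigma P}=\sigma\cN_P$ for every relabeling $\sigma$ of
the objects. A mechanism is \emph{$r$-partially strategyproof on $\cN$} if
\eqref{eq:ic} holds for all $P\in\cP$, all $P'\in\cN_P$, and all
$u\in\URBI(r)$ consistent with $P$.
\end{definition}

We write $\cN\subseteq\cN'$ if $\cN_P\subseteq\cN'_P$ for all $P$. Two families
of neutral systems are central to our results.

\begin{definition}[Balls and Lifts]
Let $k\geq1$ be an integer. $\cB^k_P$ consists of the orders other than $P$
that can be reached from $P$ by at most $k$ successive swaps.

For $s,\ell\geq1$ with $s+\ell\leq m-1$, the \emph{$(s,\ell)$-lift} of $P$
moves the object of rank $s+\ell$ to rank $s$ and preserves the relative order
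of all other objects. Its \emph{length} is $\ell$. $\cL^k_P$ consists of the
swaps of $P$ and the lifts of $P$ of length at most $k$.
\end{definition}

Note that a lift never moves the last choice. We have $\cL^k\subseteq\cB^k$ and
\begin{equation}\label{eq:size}
 \#\cL^k_P=1+\sum_{\ell=1}^{\min\{k,m-2\}}(m-1-\ell)\ \leq\ k(m-1).
\end{equation}
The system $\cL^1=\cB^1$ contains only the swaps, and $r$-partial
strategyproofness on it is what \citet{MS20} call \emph{$r$-local partial
strategyproofness}.

\section{Local Sufficiency}

We begin with the known results. Our proofs do not rely on them.

\begin{fact}[\citealp{Carroll12,Cho16}]
If the truthful report always yields a lottery that stochastically
(respectively, lexicographically) dominates the lottery from every swap, then
the same is true for every misreport.
\end{fact}

\begin{fact}[\citealp{MS20}]\label{fact:ms}
A mechanism that is $r$-partially strategyproof on $\cL^1$ is $r^2$-partially
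strategyproof. If $m\geq4$, no exponent smaller than $2$ is valid for all $r$.
\end{fact}

To state our main result, we define for $r\in(0,1)$ and $k\geq1$ the number
\begin{equation}\label{eq:D}
 D_k=D_k(r)=\frac{1-r^2-r^3-\dots-r^{k+2}}{r^{k+1}}.
\end{equation}

\begin{definition}[Safe Utility Functions]
If $D_k\leq0$, let $\SAFE_k(r)=\URBI(r)$. If $D_k>0$, let $\SAFE_k(r)$ be the
set of all $u\in\URBI(r)$ with
\begin{equation}\label{eq:safe}
 \bar u_s\ \geq\ r\,(\bar u_{s+1}+\dots+\bar u_{s+k+1})+D_k\,\bar u_{s+k}
 \qquad\text{for all } 1\leq s\leq m-k-2.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
Fix a setting, $r\in(0,1)$, and $k\geq1$. Every mechanism that is
$r$-partially strategyproof on $\cL^k$ is truthful for all $u\in\SAFE_k(r)$.
\end{theorem}

Appendix~\ref{app:main} contains the proof. Its main step is to write $u$ as an
average of functions whose successive ratios are integer powers of $r$, and to
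cut a long misreport into short ones in a different way for each of these
functions.

The next theorem shows that not a single utility function can be added to the
conclusion, even if the hypothesis is imposed on the whole ball.

\begin{theorem}\label{thm:tight}
Fix a setting, $r\in(0,1)$, and $k\geq1$. For every utility function
$u\notin\SAFE_k(r)$, there is a mechanism that is $r$-partially strategyproof
on $\cB^k$ but not truthful for $u$.
\end{theorem}

The proof is in Appendix~\ref{app:tight}. The case $u\notin\URBI(r)$ is the
maximality result of \citet{MS21}; the new case is that of a violation of
\eqref{eq:safe}.

For comparison with Fact~\ref{fact:ms}, we extract the best global bound. Let
$\rho_k(r)=r$ if $D_k\leq0$. Otherwise, let $\rho_k(r)$ be the unique positive
solution $\rho$ of
\begin{equation}\label{eq:rho}
 r\,(\rho+\rho^2+\dots+\rho^{k+1})+D_k\,\rho^k=1.
\end{equation}

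\begin{corollary}\label{cor:rho}
Fix a setting, $r\in(0,1)$, $k\geq1$, and a neighborhood system with
$\cL^k\subseteq\cN\subseteq\cB^k$. Then $r$-partial strategyproofness on $\cN$
implies $\rho_k(r)$-partial strategyproofness. If $m\geq k+3$, no larger bound
is implied, and if $m\leq k+2$, the bound $r$ itself is implied. Moreover,
\[
 r^{1+1/k}<\rho_k(r)\leq r
 \qquad\text{and}\qquad
 \lim_{r\searrow0}\ \rho_k(r)/r^{1+1/k}=1.
\]
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:main} and~\ref{thm:tight}, a bound $\rho$ is implied if
and only if $\URBI(\rho)\subseteq\SAFE_k(r)$. If $D_k\leq0$ or $m\leq k+2$,
then $\SAFE_k(r)=\URBI(r)$. Now let $D_k>0$, and let $f(\rho)$ be the left side
of \eqref{eq:rho}, which increases in $\rho$. By \eqref{eq:D},
\[
 f(r^{1+1/k})<r^2+\dots+r^{k+2}+r^{k+1}D_k=1<1+(1-r)r^kD_k=f(r),
\]
so $r^{1+1/k}<\rho_k(r)<r$. For $u\in\URBI(\rho)$ with $\rho\in(0,1)$, the
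right side of \eqref{eq:safe} is at most $f(\rho)\bar u_s$, with equality if
$\bar u=(1,\rho,\dots,\rho^{m-2},0)$. Thus, for $m\geq k+3$, the inclusion
holds exactly if $\rho\leq\rho_k(r)$. Finally, $D_k\rho_k(r)^k<1$ gives
$\rho_k(r)/r^{1+1/k}<(1-r^2-\dots-r^{k+2})^{-1/k}$, which tends to $1$ as
$r\searrow0$.
\end{proof}

For example, let $r=1/2$. Fact~\ref{fact:ms} yields the bound $0.25$, whereas
$\rho_1\approx0.317$, $\rho_2\approx0.393$, and $\rho_3\approx0.423$.
Theorem~\ref{thm:main} says more than any such bound. With four objects, the
utility function $(13,4,2,0)$ lies in $\SAFE_1(1/2)$, although it violates
$\URBI(\rho)$ for every $\rho<1/2$.

We now turn to arbitrary neighborhood systems. Call $\cN$ \emph{lossless at
$r$} if every mechanism that is $r$-partially strategyproof on $\cN$ is
$r$-partially strategyproof. Let
\[
 k^*(r)=\min\{k\geq1 : r^2+r^3+\dots+r^{k+2}\geq1\},
\]
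where $\min\emptyset=\infty$, and let $\cL^\infty$ consist of all swaps and all
lifts.

\begin{theorem}\label{thm:lossless}
Fix a setting and $r\in(0,1)$. A neighborhood system $\cN$, neutral or not, is
lossless at $r$ if and only if $\cL^{k^*(r)}\subseteq\cN$.
\end{theorem}

We prove Theorem~\ref{thm:lossless} in Appendix~\ref{app:lossless}. The number
$k^*(r)$ is finite exactly if $r^2/(1-r)>1$, that is, if
$r>(\sqrt5-1)/2\approx0.618$. Above this threshold, a radius that does not
depend on $m$ is lossless. At or below it, each of the $1+\binom{m-1}{2}$ swaps
and lifts of each preference order is indispensable. For $m\geq4$, the swaps
alone are lossless exactly if $r^2+r^3\geq1$, that is, if $r\geq0.7548\ldots$
This corrects an informal remark in Section~4 of \citet{MS20}, according to
which a loss occurs for every $r\in(0,1)$. Their theorems are not affected.

Our last result shows that no neutral system that is smaller than $\cL^k$ has a
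better exponent.

\begin{theorem}\label{thm:size}
Fix a setting, $r\in(0,1)$, and $2\leq k\leq m-2$. If $\cN$ is neutral and
$\#\cN_P<\#\cL^k_P$, then some mechanism is $r$-partially strategyproof on
$\cN$ but not $\rho$-partially strategyproof for any $\rho$ with
$r^{1+1/k}/\sqrt{1-r^2}<\rho<1$.
\end{theorem}

The proof is in Appendix~\ref{app:size}. It follows that, for
$\varepsilon\in(0,1]$, the smallest neutral systems that guarantee the bound
$r^{1+\varepsilon}$ for all $r$ have neighborhoods of size
$\Theta(m\cdot\min\{m,1/\varepsilon\})$. For the upper bound, use
Corollary~\ref{cor:rho} and \eqref{eq:size} with $k=\lceil1/\varepsilon\rceil$.
For the lower bound, let $k=\min\{m-2,\lceil1/\varepsilon\rceil-1\}$. If
$k\geq2$, then $1/k>\varepsilon$, and Theorem~\ref{thm:size} with small $r$
forces $\#\cN_P\geq\#\cL^k_P\geq k(m-1)/2$. If $k\leq1$, the $m-1$ swaps
already give the claimed order.

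\begin{remark}
The mechanisms that establish our negative results are not designed to be fair
or efficient. We do not know whether such additional requirements lead to
stronger guarantees. We also leave open the case of weak preferences.
\end{remark}

\begin{thebibliography}{9}

\bibitem[Carroll(2012)]{Carroll12}
Carroll, G. 2012. ``When Are Local Incentive Constraints Sufficient?''
\emph{Econometrica}, 80(2): 661--686.

\bibitem[Cho(2016)]{Cho16}
Cho, W.~J. 2016. ``Incentive Properties for Ordinal Mechanisms.''
\emph{Games and Economic Behavior}, 95: 168--177.

\bibitem[Gibbard(1977)]{Gibbard77}
Gibbard, A. 1977. ``Manipulation of Schemes That Mix Voting with Chance.''
\emph{Econometrica}, 45(3): 665--681.

\bibitem[Goemans and Kleinberg(1998)]{GK98}
Goemans, M., and J. Kleinberg. 1998. ``An Improved Approximation Ratio for the
Minimum Latency Problem.'' \emph{Mathematical Programming}, 82: 111--124.

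\bibitem[Kumar et~al.(2021)]{KRSYZ21}
Kumar, U., S. Roy, A. Sen, S. Yadav, and H. Zeng. 2021. ``Local-Global
Equivalence in Voting Models: A Characterization and Applications.''
\emph{Theoretical Economics}, 16(4): 1195--1220.

\bibitem[Mennle and Seuken(2020)]{MS20}
Mennle, T., and S. Seuken. 2020. ``Local Sufficiency for Partial
Strategyproofness.'' arXiv:2007.07088.

\bibitem[Mennle and Seuken(2021)]{MS21}
Mennle, T., and S. Seuken. 2021. ``Partial Strategyproofness: Relaxing
Strategyproofness for the Random Assignment Problem.'' \emph{Journal of
Economic Theory}, 191: 105144. Also arXiv:1401.3675.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We fix an agent and the reports of the others, and we write $\varphi(R)$ for
the lottery that the agent obtains by reporting $R$. From here on, $i$ is a
running index. Put $\tau=r^2+r-1$. By \eqref{eq:D},
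\begin{equation}\label{eq:id}
 r^2+\dots+r^{k+2}+r^{k+1}D_k=1
 \qquad\text{and}\qquad
 (1-r)\,r^{k+1}D_k=r^{k+3}-\tau.
\end{equation}

For $R:o_1\succ\dots\succ o_m$ and $1\leq t\leq m-1$, define
$w^{R,t}\in\mathbb{R}^M$ by $w^{R,t}(o_i)=r^{i-1}$ for $i\leq t$ and
$w^{R,t}(o_i)=0$ for $i>t$. Our first claim is the discounted dominance
criterion of \citet{MS21}. We include the short proof.

\begin{claim}\label{cl:test}
Let $d\in\mathbb{R}^M$ have coordinate sum $0$. Then $u\cdot d\leq0$ for all
$u\in\URBI(r)$ consistent with $R$ if and only if $w^{R,t}\cdot d\leq0$ for all
$t$.
\end{claim}

\begin{proof}
Up to an additive constant, each such $u$ equals
$\sum_{t<m}r^{-t}(r\bar u_t-\bar u_{t+1})\,w^{R,t}$, and the coefficients are
nonnegative. Conversely, for every $\eta>0$, the function
$w^{R,t}+\eta\,w^{R,m-1}$ is consistent with $R$ and lies in $\URBI(r)$.
\end{proof}

\paragraph{Reduction to the movement of one object.}
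Let $u\in\SAFE_k(r)$ be consistent with $P$, assume without loss of generality
that $\min u=0$, and let $Q$ be any report. As in the canonical transition of
\citet{MS20}, we pass from $P$ to $Q$ by moving one object at a time. Let $P^h$
agree with $Q$ in the first $h$ ranks and order the remaining objects as $P$
does. Since $P^0=P$ and $P^{m-1}=Q$, it suffices to prove
$u\cdot(\varphi(P^{h+1})-\varphi(P^h))\leq0$ for each $0\leq h\leq m-2$.

Fix $h$. Let $c$ be the object of rank $h+1$ in $Q$, and let $b_1,\dots,b_\nu$
be the $\nu=m-h-1$ objects that $Q$ ranks below $c$, listed in the order of
$P$. For $0\leq p\leq\nu$, let $R^p$ be the order that starts with the first
$h$ objects of $Q$ and continues with
\[
 b_1\succ\dots\succ b_p\succ c\succ b_{p+1}\succ\dots\succ b_\nu .
\]
Then $P^{h+1}=R^0$ and $P^h=R^{\ell_0}$, where $\ell_0$ is the number of
objects $b_i$ that $P$ ranks above $c$. For $1\leq j\leq\nu$, define
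\[
 d^j=\varphi(R^{j-1})-\varphi(R^j),\qquad
 g_j=d^j(c),\qquad
 \Delta_j(t)=\sum_{i=1}^t r^i\,d^j(b_i).
\]

\begin{claim}\label{cl:local}
The vector $d^j$ vanishes outside $\{c,b_j,\dots,b_\nu\}$, and $g_j\geq0$. If
$0\leq p'<p\leq t\leq\nu-1$ and $p-p'\leq k$, then
\begin{equation}\label{eq:block}
 \sum_{j=p'+1}^{p}\Big(r^{p+1}g_j+(1-r)\Delta_j(p)+r\Delta_j(t)\Big)\leq0 .
\end{equation}
If $1\leq j\leq t\leq\nu-1$, then
\begin{equation}\label{eq:single}
 \Delta_j(t)+\tau\,r^{j-2}g_j\leq0 .
\end{equation}
\end{claim}

\begin{proof}
We use Claim~\ref{cl:test} throughout. The orders $R^{j-1}$ and $R^j$ are swaps
of each other, and $w^{R^{j-1},t}=w^{R^j,t}$ for $t\leq h+j-1$. The constraints
in both directions give $w^{R^j,t}\cdot d^j=0$ for these $t$. Hence $d^j$
vanishes on the first $h+j-1$ objects of $R^j$. The constraints
$w^{R^{j-1},t}\cdot d^j\geq0$ for $t=h+j$ and $t=h+j+1$ then read
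\begin{equation}\label{eq:down}
 g_j\geq0
 \qquad\text{and, if $j\leq\nu-1$,}\qquad
 r^{j-1}g_j+\Delta_j(j)\geq0 .
\end{equation}
For $p\leq\nu-1$, the object $c$ is not last in $R^p$, so $R^{p'}$ is a lift of
$R^p$ of length $p-p'\leq k$. The vector $r^{1-h}w^{R^p,h+t+1}$ has the entry
$r^i$ at $b_i$ for $i\leq p$, the entry $r^{p+1}$ at $c$, the entry $r^{i+1}$
at $b_i$ for $p<i\leq t$, and the entry $0$ at $b_i$ for $i>t$. Its inner
product with $\varphi(R^{p'})-\varphi(R^p)=\sum_{j=p'+1}^pd^j$ is nonpositive,
which is \eqref{eq:block}. Finally, \eqref{eq:block} with $(p',p)=(j-1,j)$ and
\eqref{eq:down} yield
\[
 r\Delta_j(t)\leq-r^{j+1}g_j+(1-r)r^{j-1}g_j=-\tau\,r^{j-1}g_j. \qedhere
\]
\end{proof}

Let $v=u-u(b_\nu)$. Each $d^j$ has coordinate sum $0$, so we must show that
$\sum_{j\leq\ell_0}v\cdot d^j\leq0$. If $\ell_0=\nu$, then $v(c)<0$ and
$v\cdot d^\nu=v(c)g_\nu\leq0$. With $\ell=\min\{\ell_0,\nu-1\}$, it is
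therefore enough to prove
\begin{equation}\label{eq:goal}
 \sum_{j=1}^{\ell}v\cdot d^j\leq0,
\end{equation}
and we may assume that $\ell\geq1$. Put $V_i=v(b_i)/r^i$.

\begin{claim}\label{cl:v}
We have $V_1\geq\dots\geq V_{\nu-1}>V_\nu=0$, $V_{\ell+1}\leq rV_\ell$, and
$v(c)\leq r^{\ell+1}V_\ell$. If $D_k>0$ and $1\leq j\leq\ell-k$, then
\begin{equation}\label{eq:window}
 v(b_j)-r\sum_{i=1}^kv(b_{j+i})-D_k\,v(b_{j+k})\ \geq\ r\,v(c).
\end{equation}
\end{claim}

\begin{proof}
If $P$ ranks $a$ above $a'$, then $u(a')\leq ru(a)$, and $u(b_\nu)\geq0$ gives
$v(a')\leq rv(a)$. This proves the monotonicity of $V$ and, as $P$ ranks
$b_\ell$ above $c$, the bound on $v(c)$. If $\ell=\nu-1$, then $V_{\ell+1}=0$.
Otherwise, $c$ lies between $b_\ell$ and $b_{\ell+1}$ in $P$, so
$v(b_{\ell+1})\leq r^2v(b_\ell)$. In both cases, $V_{\ell+1}\leq rV_\ell$.

For \eqref{eq:window}, let $s$ be the rank of $b_j$ in $P$. The $k+2$ distinct
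objects $b_{j+1},\dots,b_{j+k},c,b_\nu$ lie below $b_j$, so $s\leq m-k-2$. The
rank of $b_{j+i}$ is at least $s+i$, and the rank of $c$ is at least $s+k+1$.
Thus, \eqref{eq:safe} implies \eqref{eq:window} with $u$ in place of $v$.
Subtracting $u(b_\nu)\geq0$ from all values preserves this inequality because
$(k+1)r+D_k\geq1$ by \eqref{eq:id}.
\end{proof}

\paragraph{Rounding.}
We round the numbers $V_i$ to a geometric grid with a random offset, a device
known from approximation algorithms (e.g., \citealp{GK98}). Let $\omega$ be
uniformly distributed on $[0,1)$. For $V>0$, let $\lfloor V\rfloor_\omega$ be
the largest element of $\{r^{\omega+z}:z\in\mathbb{Z}\}$ that is at most $V$,
and let $\lfloor0\rfloor_\omega=0$. This map is nondecreasing and commutes with
multiplication by $r$. Moreover, $\lfloor V\rfloor_\omega=Vr^\theta$ with
$\theta$ uniform on $[0,1)$. The random variables
\[
 W_i=\frac{\ln(1/r)}{1-r}\,\lfloor V_i\rfloor_\omega
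\]
therefore satisfy $\E[W_i]=V_i$ and $W_1\geq\dots\geq W_{\nu-1}>W_\nu=0$. For
each $i<\nu$, either $W_{i+1}=W_i$ or $W_{i+1}\leq rW_i$. In the latter case,
we call $i$ a \emph{drop}. By Claim~\ref{cl:v}, $\ell$ is a drop for every
$\omega$. For $1\leq j\leq\ell$, let $p(j)\leq\ell$ be the first drop that is
at least $j$, and define
\[
 X_j=\sum_{i=1}^{\nu}r^iW_i\,d^j(b_i),
 \qquad
 Y_j=\begin{cases}
  r^{p(j)+1}\,W_j & \text{if } p(j)<j+k,\\
  \tau\,r^{j-2}\,W_j & \text{if } p(j)\geq j+k.
 \end{cases}
\]

\begin{claim}\label{cl:pointwise}
For every $\omega$, we have $\sum_{j=1}^\ell(X_j+Y_jg_j)\leq0$.
\end{claim}

\begin{claim}\label{cl:mean}
For every $1\leq j\leq\ell$, we have $\E[Y_j]\geq v(c)$.
\end{claim}

These two claims imply the theorem. Indeed, the vectors $d^j$ do not depend on
$\omega$, and $g_j\geq0$. Hence
\[
 v\cdot d^j=\E[X_j]+v(c)g_j\leq\E[X_j+Y_jg_j],
\]
and summation over $j$ gives \eqref{eq:goal}. It remains to prove the claims.

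\begin{proof}[Proof of Claim~\ref{cl:pointwise}]
We have $W_\nu=0$, $\Delta_j(t)=0$ for $t<j$, and $W_j=\dots=W_{p(j)}$.
Summation by parts therefore gives
\begin{equation}\label{eq:abel}
 X_j=\sum_{t=p(j)}^{\nu-1}(W_t-W_{t+1})\,\Delta_j(t).
\end{equation}
If $p(j)\geq j+k$, we multiply \eqref{eq:single} by $W_t-W_{t+1}\geq0$ and sum
over $t\geq p(j)$. The result is $X_j+Y_jg_j\leq0$.

We group the remaining indices $j$ by the value of $p(j)$. For a drop
$p\leq\ell$, the indices with $p(j)=p$ and $j>p-k$ form an interval
$\{p'+1,\dots,p\}$ with $p-p'\leq k$. Consider the weights
\[
 \lambda_p=\frac{rW_p-W_{p+1}}{r},
 \qquad
 \lambda_t=\frac{W_t-W_{t+1}}{r}\quad(p<t\leq\nu-1).
\]
They are nonnegative, since $p$ is a drop, and their sum is $W_p$. Multiply
\eqref{eq:block} by $\lambda_t$ and sum over $t$. The coefficient of $g_j$
becomes $r^{p+1}W_p=Y_j$. The coefficient of $\Delta_j(p)$ becomes
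$(1-r)W_p+r\lambda_p=W_p-W_{p+1}$, and that of $\Delta_j(t)$ for $t>p$ becomes
$W_t-W_{t+1}$. By \eqref{eq:abel}, we obtain
$\sum_{j=p'+1}^p(X_j+Y_jg_j)\leq0$. Adding up all these inequalities proves the
claim.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:mean}]
\emph{Case 1: $D_k\leq0$, or $p(j)<j+k$ for every $\omega$.}
We show that $Y_j\geq r^{\ell+1}W_j$ for every $\omega$. If $p(j)<j+k$, this
follows from $p(j)\leq\ell$. Otherwise, $D_k\leq0$, so $\tau\geq r^{k+3}$ by
\eqref{eq:id}. Then $Y_j\geq r^{j+k+1}W_j\geq r^{\ell+1}W_j$, because
$j+k\leq p(j)\leq\ell$. By Claim~\ref{cl:v},
$\E[Y_j]\geq r^{\ell+1}V_j\geq r^{\ell+1}V_\ell\geq v(c)$.

\emph{Case 2: $D_k>0$, and $p(j)\geq j+k$ for some $\omega$.}
Then $j+k\leq\ell$. For this $\omega$, we have $W_{j+k}=W_j>0$, which forces
$V_{j+k}>rV_j$. Consequently, $W_{j+k}\geq rW_j$ for \emph{every} $\omega$.
Thus, there is always at most one drop among $j,\dots,j+k-1$, and at such a
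drop, $W$ falls by exactly the factor $r$. Writing $\tilde v_i=r^iW_i$, we
assert that, for every $\omega$,
\begin{equation}\label{eq:linear}
 rY_j=\tilde v_j-r\sum_{i=1}^k\tilde v_{j+i}-D_k\,\tilde v_{j+k}.
\end{equation}
To check this, divide both sides by $\tilde v_j$. If there is no such drop, the
left side becomes $\tau/r$, and by \eqref{eq:id} the right side becomes
\[
 1-(r^2+\dots+r^{k+1})-r^kD_k=r^{k+2}-(1-r)r^kD_k=\tau/r.
\]
If the drop is at $j+e$ with $0\leq e<k$, the left side becomes $r^{e+2}$. The
ratio $\tilde v_{j+i}/\tilde v_j$ is $r^i$ for $i\leq e$ and $r^{i+1}$ for
$e<i\leq k$. By \eqref{eq:id}, the right side becomes
\[
 1-(r^2+\dots+r^{k+2})+r^{e+2}-r^{k+1}D_k=r^{e+2}.
\]
This proves \eqref{eq:linear}. Since $\E[\tilde v_i]=v(b_i)$, taking
expectations and applying \eqref{eq:window} gives $r\,\E[Y_j]\geq r\,v(c)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

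We first describe a construction that also serves in
Appendices~\ref{app:lossless} and~\ref{app:size}. It uses pairwise comparisons,
in the spirit of the duple schemes of \citet{Gibbard77}, to penalize all
misreports except certain movements of one object.

Fix $P^*:o_1\succ\dots\succ o_m$ and $s,\ell\geq1$ with $s+\ell\leq m-1$. Let
$Q^*$ be the $(s,\ell)$-lift of $P^*$, let $c=o_{s+\ell}$, and let
$\nu=m-s\geq\ell+1$. We call the $\ell$ pairs
$\{c,o_s\},\dots,\{c,o_{s+\ell-1}\}$ \emph{free}. With $e_a$ denoting the unit
vector of object $a$, put
\[
 H(R)=\sum_{\substack{\{a,b\}\text{ not free}\\ R:\,a\succ b}}(e_a-e_b).
\]
Then $H(P^*)=H(Q^*)$. An order $R$ is \emph{regular} with \emph{slot}
$p\in\{0,\dots,\nu\}$ if it has the form
\[
 o_1\succ\dots\succ o_{s-1}\succ a_1\succ\dots\succ a_p\succ c\succ
 a_{p+1}\succ\dots\succ a_\nu .
\]
In particular, $P^*$ has slot $\ell$, $Q^*$ has slot $0$, and $a_\nu=o_m$ in
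both. A \emph{pattern} consists of vectors $z^0,\dots,z^\nu$ with coordinates
$0,\dots,\nu$, each with coordinate sum $0$. When we specify such a vector, it
is understood that unlisted coordinates with index less than $\nu$ are $0$ and
that coordinate $\nu$ balances the sum. Given a pattern and $K>0$, let
\[
 \psi(R)=K\,H(R)+z(R),\qquad
 z(R)=\begin{cases}
  z^p_0\,e_c+\sum_{i=1}^\nu z^p_i\,e_{a_i} & \text{if $R$ is regular with slot $p$,}\\
  0 & \text{otherwise.}
 \end{cases}
\]

Any map $\psi$ from $\cP$ to vectors with coordinate sum $0$ induces a
mechanism in the given setting. Let $\bar x_a=q_a/\sum_bq_b$. If agent $1$
reports $R$, it receives $\bar x+\eta\,\psi(R)$, and every other agent (if any)
receives $\bar x-\eta\,\psi(R)/(n-1)$. This is feasible for small $\eta>0$. The
other agents cannot influence the outcome, so only the incentives of agent $1$
matter.

A \emph{test} is a triple $(R,R',t)$ with $R\neq R'$ and $1\leq t\leq m-1$. Its
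\emph{gain} is $G=w^{R,t}\cdot(\psi(R')-\psi(R))$. By Claim~\ref{cl:test}, the
mechanism is $r$-partially strategyproof on $\cN$ if and only if $G\leq0$ for
all tests with $R'\in\cN_R$. Let $T$ be the set of the first $t$ objects of
$R$. The test is \emph{critical} if every pair that meets $T$ and that $R$ and
$R'$ order differently is free. If $R$ is regular and $t\geq s$, we define
$w=(w_0,\dots,w_\nu)$ by $w_0=r^{1-s}w^{R,t}(c)$ and
$w_i=r^{1-s}w^{R,t}(a_i)$. Note that $w_0=1$ if $p=0$, that $w_1=1$ if $p>0$,
and that $w_\nu=0$ if $p<\nu$.

\begin{claim}\label{cl:critical}
For sufficiently large $K$, every non-critical test has $G<0$. Every critical
test is of one of the following types.
\begin{itemize}
\item[(a)] Neither order is regular, or $T\subseteq\{o_1,\dots,o_{s-1}\}$. In
this case, $G=0$.
\item[(b)] We have $t\geq s$, and both orders are regular, with slots $p,p'$
and sequences $(a_i),(a'_i)$. In this case, $a'_i=a_i$ whenever $a_i\in T$, and
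\[
 G=r^{s-1}\,w\cdot(z^{p'}-z^p).
\]
If $p'=0$, then $w_\nu=0$. If $p'=0$ and $c\in T$, then $p\leq\ell$.
\end{itemize}
\end{claim}

\begin{proof}
We have $w^{R,t}\cdot(H(R')-H(R))=-2\sum|w^{R,t}(a)-w^{R,t}(b)|$, where the sum
runs over the non-free pairs that $R$ and $R'$ order differently. A summand is
positive exactly if its pair meets $T$. Hence this expression is zero for
critical tests and negative for all others. As there are finitely many tests,
the first assertion follows.

Consider a critical test. In type (a), $z(R)$ and $z(R')$ vanish on $T$, so
$G=0$. Suppose that at least one of the two orders is regular. Then they agree
in the first $\min\{t,s-1\}$ ranks. Otherwise, the two objects at the first
rank of disagreement would form a differently ordered pair that meets $T$ and
contains one of $o_1,\dots,o_{s-1}$, and no such pair is free. So either $t<s$
and the test is of type (a), or $t\geq s$ and both orders are regular.

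In the latter case, if $i$ were the least index with $a_i\in T$ and
$a'_i\neq a_i$, then $\{a_i,a'_i\}$ would be a differently ordered, non-free
pair that meets $T$. Thus, no such index exists, and the formula for $G$
follows. If $p'=0$, the $p$ pairs $\{c,a_1\},\dots,\{c,a_p\}$ are ordered
differently. If $c\in T$, they all meet $T$ and must be free, so $p\leq\ell$.
If $a_\nu\in T$, then $c$ is last in $R$ and $p=\nu$. Again all these pairs
would meet $T$, which is impossible because $\nu>\ell$. Hence $w_\nu=0$.
\end{proof}

From now on, $K$ is as in Claim~\ref{cl:critical}, so that only tests of type
(b) can have a positive gain.

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $P^*$ be the order with which $u$ is consistent. We use patterns with
$z^p=0$ for all $p\geq1$. For tests of type (b), we then only need that
$w\cdot z^0\geq0$ if $p=0$ and that $w\cdot z^0\leq0$ if $p>0=p'$. In both
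situations, $w_\nu=0$.

\emph{Case 1: $\bar u_{s+1}>r\bar u_s$ for some $s$.}
Then $s+1\leq m-1$. Take $\ell=1$, $z^0_0=1/r$, and $z^0_1=-1$. If $p=0$, then
$w\cdot z^0\geq1/r-r>0$. If $p>0=p'$, then $w_0\leq r$, so $w\cdot z^0\leq0$.
The mechanism is thus $r$-partially strategyproof, but
$u\cdot(\psi(Q^*)-\psi(P^*))=\bar u_{s+1}/r-\bar u_s>0$.

\emph{Case 2: $D_k>0$, and \eqref{eq:safe} fails for some $s\leq m-k-2$.}
Take $\ell=k+1$ and
\[
 z^0_0=r,\qquad z^0_1=-1,\qquad z^0_i=r\quad(2\leq i\leq k),\qquad
 z^0_{k+1}=r+D_k .
\]
If $p=0$, then $w\cdot z^0\geq r-w_1\geq0$. If $p>0=p'$ and $R'\in\cB^k_R$,
then $p\leq k$, since $R$ and $R'$ order at least $p$ pairs differently. In
$R$, the objects $c,a_2,\dots,a_k$ therefore occupy the $k$ ranks directly
below $a_1$, in some order, and $a_{k+1}$ comes next. By \eqref{eq:id},
\[
 w\cdot z^0\leq-1+r(r+\dots+r^k)+r^{k+1}(r+D_k)=0 .
\]
The mechanism is thus $r$-partially strategyproof on $\cB^k$, but
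\[
 u\cdot(\psi(Q^*)-\psi(P^*))
 =-\bar u_s+r(\bar u_{s+1}+\dots+\bar u_{s+k+1})+D_k\bar u_{s+k}>0. \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lossless}}\label{app:lossless}

\begin{proof}[Proof of Theorem~\ref{thm:lossless}]
For sufficiency, apply Theorem~\ref{thm:main} with $k=k^*(r)$ if this number is
finite, and with $k=m$ otherwise. In both cases, $\SAFE_k(r)=\URBI(r)$.

For necessity, suppose that the $(s,\ell)$-lift $Q^*$ of some order $P^*$ is
missing from $\cN_{P^*}$, where $\ell\leq k^*(r)$. Since $\cN$ contains the
swaps, $\ell\geq2$. From $\ell-1<k^*(r)$ we get $D_{\ell-1}>0$, and so
$\tau<r^{\ell+2}$ by \eqref{eq:id}. We use the construction of
Appendix~\ref{app:tight} with $z^p=0$ for $p\geq1$ and
\[
 z^0_0=r,\qquad z^0_1=-1,\qquad z^0_\ell=\frac{1-r^{\ell+1}}{r^{\ell-1}}.
\]
Consider a test of type (b). If $p=0$, then $w\cdot z^0\geq r-w_1\geq0$. If
$p>0=p'$, then $w_0\leq r^p$. Also, $w_\ell\leq r^\ell$ for $p<\ell$, and
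$w_\ell\leq r^{\ell-1}$ for $p\geq\ell$. Hence
\begin{equation}\label{eq:strict}
 w\cdot z^0\leq
 \begin{cases}
  \tau-r^{\ell+2} & \text{if } 0<p<\ell,\\
  r^{p+1}-r^{\ell+1} & \text{if } p\geq\ell.
 \end{cases}
\end{equation}
This bound is zero for $p=\ell$ and negative otherwise. Thus, no test has a
positive gain under $\psi$. The test $(P^*,Q^*,m-1)$ has $w_0=r^\ell$ and
$w_\ell=r^{\ell-1}$, so its gain is exactly $0$.

Let $b$ be the second-to-last object of $Q^*$. For $\beta>0$, let $\psi'$ agree
with $\psi$, except that
\[
 \psi'(Q^*)=\psi(Q^*)+\beta\,(e_b-e_{o_m}).
\]
Under $\psi'$, the test $(P^*,Q^*,m-1)$ has a positive gain, so the induced
mechanism is not $r$-partially strategyproof.

Since $o_m$ is last in $Q^*$, the modification can increase the gain of a test
only if $R'=Q^*$ and $b\in T$. We show that every such test with $R\neq P^*$
has a strictly negative gain under $\psi$. For non-critical tests, this is
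Claim~\ref{cl:critical}. A critical test with $R'=Q^*$ and $b\in T$ is of type
(b), and $b=a'_{\nu-1}$. If $i$ is the index with $b=a_i$, then $a_i\in T$
gives $a'_i=b$, so $i=\nu-1$. Hence $a_1,\dots,a_{\nu-1}\in T$, and the
sequences $(a_i)$ and $(a'_i)$ coincide. As $R\notin\{Q^*,P^*\}$, its slot is
neither $0$ nor $\ell$, and the gain is negative by \eqref{eq:strict}.

For small $\beta$, only tests with $(R,R')=(P^*,Q^*)$ can therefore have a
positive gain under $\psi'$. The induced mechanism is $r$-partially
strategyproof on $\cN$, and so $\cN$ is not lossless at $r$.
\end{proof}

\section{Proof of Theorem~\ref{thm:size}}\label{app:size}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Say that $P'$ \emph{covers} $(s,\ell)$ at $P$ if $P'$ agrees with the
$(s,\ell)$-lift of $P$ in the first $s+\ell$ ranks. An order covers at most one
pair at $P$, because $s$ is the first rank in which it differs from $P$, and
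the object in that rank determines $\ell$. A swap covers no pair with
$\ell\geq2$. Apart from the swaps, $\cL^k_P$ has exactly one element for each
pair $(s,\ell)$ with $2\leq\ell\leq k$ and $s+\ell\leq m-1$. Since
$\#\cN_P<\#\cL^k_P$, one of these pairs is covered by no element of $\cN_P$. By
neutrality, the same pair is uncovered at every order.

We use the construction of Appendix~\ref{app:tight} for this pair and an
arbitrary $P^*$. Let $\alpha=(1-r^2)/r^\ell$, and define vectors $y$ and $y'$
by
\[
 y_0=r,\quad y_1=-1,\quad y_\ell=\alpha,
 \qquad\qquad
 y'_0=\alpha/r,\quad y'_\ell=-\alpha .
\]
The balancing coordinate $y'_\nu=\alpha-\alpha/r$ is negative. Take the pattern
$z^0=y+y'$, $z^p=y'$ for $0<p<\ell$, and $z^p=0$ for $p\geq\ell$. Consider a
test of type (b).
\begin{itemize}
\item Let $p=0$. Then $w_\nu=0$ and $w_0\geq w_\ell$, so $w\cdot y'\geq0$.
Also, $w\cdot y\geq r-w_1\geq0$. As $z^{p'}-z^p\in\{0,-y,-y-y'\}$, we get
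$G\leq0$.
\item Let $0<p<\ell$. Again, $w_\nu=0$ and $w\cdot y'\geq0$. Also,
$w\cdot y\leq r^2-1+r^\ell\alpha=0$. As $z^{p'}-z^p\in\{y,0,-y'\}$, we get
$G\leq0$.
\item Let $p\geq\ell$ and $p'>0$. Then $w_0\leq rw_\ell$, so $w\cdot y'\leq0$.
As $z^{p'}-z^p\in\{y',0\}$, we get $G\leq0$.
\item Let $p\geq\ell$ and $p'=0$. Then $w_\nu=0$ and
$G=r^{s-1}(-1+w_0(r+\alpha/r))$. This can be positive only if $c\in T$. In that
case, $p=\ell$ and $a'_i=a_i$ for $i\leq\ell$ by Claim~\ref{cl:critical}. Thus,
$R'$ covers $(s,\ell)$ at $R$, and so $R'\notin\cN_R$.
\end{itemize}
The induced mechanism is therefore $r$-partially strategyproof on $\cN$.

Now let $\rho$ be as in the theorem. Since $2\leq\ell\leq k$, we have
$\rho>r^{1+1/\ell}(1-r^2)^{-1/\ell}$, that is, $\rho^\ell\alpha/r>1$. The
utility function with $u(o_i)=\rho^{i-1}$ for $i<m$ and $u(o_m)=0$ lies in
$\URBI(\rho)$, is consistent with $P^*$, and satisfies
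\[
 u\cdot(\psi(Q^*)-\psi(P^*))
 =\rho^{s-1}\big(-1+\rho^\ell(r+\alpha/r)\big)>0. \qedhere
\]
\end{proof}

\end{document}
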